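# When Thompson Sampling Works with Decision Trees: A Sharp Failure Threshold and a Prior with Square-Root Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-based contextual bandit algorithms are often designed to imitate Thompson sampling. We study the exact Bayesian method, with i.i.d. contexts, Gaussian or Bernoulli rewards, and a separate model for each action. Conventional tree priors give the leaves independent values. On a finite grid of contexts, we show that Thompson sampling with such a single-tree prior (Bayesian CART) has sublinear regret on every instance if and only if no cell has four or more neighbors. Thus three binary features are safe and four are not. Beyond this threshold, regret is linear on a fixed, correctly specified instance, with probability arbitrarily close to one for suitable context distributions. Sums of trees (BART) fail in the same way. We then give an explicit prior in which children may inherit their parent's value. Suppose that contexts have a bounded density on a cube of fixed dimension, and that each of the $K$ reward functions is a tree with at most $s$ leaves and values in a known bounded range. Unmodified Thompson sampling with this prior then has frequentist regret $\tilde O(Ks\sqrt T)$. The prior does not depend on $s$, $T$ or the context distribution.

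## 1 INTRODUCTION

A service that chooses advertisements, articles or treatments must learn which action suits which user from the outcomes of its own choices. Decision trees are attractive models for this *contextual bandit problem* because they need no feature engineering. Elmachtoub et al. (2017) fit one tree per action to bootstrapped data, with the aim of reproducing the behavior of Thompson sampling. They identify two kinds of uncertainty that exploration should reflect: uncertainty about the structure of the tree, and uncertainty about the values in its leaves.

An exact posterior over trees reflects both, so it is the natural target for such approximations. Deng et al. (2026) show that sampling from it gives $\tilde O(\sqrt T)$ regret on average over the prior. A practitioner, however, faces one fixed problem. We ask whether Thompson sampling with trees learns that problem, and we prove two results for i.i.d. contexts.

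1. *Conventional priors can stop exploring.* On a finite grid, Bayesian CART learns every instance exactly when each cell has at most three neighbors. With four binary features, or two features with three levels each, it can play the worse of two actions forever in one cell, even though the other action is better everywhere. BART has the same defect. This happens with exact inference and a correct likelihood, so a more faithful approximation of the posterior cannot remove it.

2. *A different prior on trees restores exploration.* We allow children to copy their parent's value, and we let cuts and changes of value occur on all scales. In fixed dimension, with a bounded context density and a known range of values, exact Thompson sampling then has regret $\tilde O(Ks\sqrt T)$ on all trees with $s$ leaves. It needs no posterior inflation, optimism bonus, forced exploration, or knowledge of $s$ or $T$.

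Both results come from one quantity: the posterior cost of supposing that an action is better in a small region where it has hardly been tried. They concern exact sampling, and we do not address its computational cost.

## 2 LITERATURE REVIEW

Bandit algorithms with tree learners include BanditForest (Féraud et al., 2016), TreeBootstrap and TreeHeuristic (Elmachtoub et al., 2017), and the ensemble methods of Nilsson et al. (2024). Kveton et al. (2019) show that a naive bootstrap can have linear regret even without contexts.

The closest work is Deng et al. (2026), who run Thompson sampling with one BART model (Chipman et al., 2010) per action. They prove a Bayesian regret bound for known noise variance and a fixed grid of thresholds, which is the setting of our Theorem 1. Their frequentist bound is for a "feel-good" modification (Zhang, 2022), and they stress that it does not apply to Thompson sampling itself. Theorem 1 shows that no such bound holds in general. Theorem 2 shows that for tree-structured rewards the prior can be changed instead of the algorithm. Grant and Leslie (2020) also note the lack of frequentist tools for nonparametric Thompson sampling.

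Thompson sampling has general Bayesian guarantees (Russo and Van Roy, 2014), and it is asymptotically optimal in mean over countable model classes (Leike et al., 2016). Known failures involve certain priors for an unknown variance (Honda and Takemura, 2014), growing dimension (Hamidi and Bayati, 2020), or a model class that grows with the horizon (Zhang, 2022). Our failure holds for a fixed prior and a fixed instance. It is caused by the usual Bayesian penalty of $t^{-1/2}$ per parameter (Schwarz, 1978).

Inverse-gap weighting (Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022) attains $\tilde O(K\sqrt{sT})$ for trees when it is tuned using $s$. Theorem 2 has a worse dependence on $s$. Its contribution is a guarantee for untuned posterior sampling.

We borrow several ideas. Priors that center a child at its parent appear in Chipman et al. (2000). Our concentration lemma follows the prior-mass and sieve method of Ghosal et al. (2000). Comparing mistakes with optimistic draws is due to Agrawal and Goyal (2013). Cumulative action probabilities are used as a potential by Xu and Zeevi (2020).

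## 3 PROBLEM FORMULATION

In round $t$, an $M$-dimensional context $x_t$ is drawn independently from a distribution $\mu$. The algorithm chooses $a_t\in\{1,\dots,K\}$ and observes a reward $r_t$. Each action has an unknown function $\theta_a$, and we consider two reward models:

- Gaussian rewards with mean $\theta_a(x)$ and variance one, for which we set $A(v)=v^2/2$.
- Bernoulli rewards with log-odds $\theta_a(x)$, for which we set $A(v)=\log(1+e^v)$.

In both cases the mean reward is $p(a,x)=A'(\theta_a(x))$, and $0<A''\le1$. The cumulative regret is
$$R(T)=\sum_{t=1}^T\Big(\max_a p(a,x_t)-p(a_t,x_t)\Big).$$
The functions $\theta_a$ are fixed, and no expectation is taken over them.

The noise $\varepsilon_t=r_t-p(a_t,x_t)$ is conditionally 1-sub-Gaussian. The divergence $B(v,\theta)=A(v)-A(\theta)-A'(\theta)(v-\theta)$ satisfies
$$c\min\{(v-\theta)^2,|v-\theta|\}\le B(v,\theta)\le (v-\theta)^2/2, \tag{1}$$
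where $c>0$ depends only on a bound for $|\theta|$.

## 4 PRELIMINARIES

### 4.1 DECISION TREES

A *tree partition* is obtained by recursively cutting the context space along coordinate axes. Its *leaves* are boxes. A tree is a function that is constant on each leaf.

Suppose that feature $j$ has $L_j\ge2$ ordered levels, so that the contexts form a grid $\mathcal X=\prod_j\{1,\dots,L_j\}$. This includes continuous features with finitely many candidate thresholds, provided that the $\theta_a$ are constant on the resulting cells. Two cells are *neighbors* if they differ by one level in one feature. The largest number of neighbors of a cell is
$$\nu=\sum_{j=1}^M\min\{L_j-1,2\}.$$

A *conventional prior* draws a forest of $m$ tree partitions and gives all leaves independent values with density $\psi$. It lets $f(x)$ be the sum of the values of the $m$ leaves containing $x$. We assume that $\psi$ is bounded, continuous and positive on $\mathbb R$. Gaussian leaves qualify, as do Beta-distributed success probabilities written as log-odds.

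The law of the forest is arbitrary, except that two forests must have positive probability:

- The *finest forest*, in which every leaf is a single cell.
- A forest of $m$ copies of one partition with $k$ leaves, where $k\in\{1,2\}$.

The usual BART prior has $k=1$. The case $k=2$ covers priors that always split the root. By *Bayesian CART* (Chipman et al., 1998) we mean $m=1$ with positive probability on every tree partition, so that $k=1$.

### 4.2 THOMPSON SAMPLING FOR CONTEXTUAL BANDITS

The actions have independent copies of a prior $P$. Before round $t$, the likelihood ratio of $f$ against the truth for action $a$ is
$$\Lambda_{t,a}(f)=\exp\sum_{i<t:\,a_i=a}\Big[(f-\theta_a)(x_i)\,\varepsilon_i-B\big(f(x_i),\theta_a(x_i)\big)\Big].$$
The *mass* of a set of functions is the integral of $\Lambda_{t,a}$ over it with respect to $P$. The posterior $P_{t,a}$ is this mass divided by the total mass $Z_{t,a}$.

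> **Algorithm 1: ThompsonSampling($P$).** In each round $t$:
> 1. Draw $f_{t,a}\sim P_{t,a}$ independently for $a=1,\dots,K$.
> 2. Play the action that maximizes $f_{t,a}(x_t)$, breaking ties by index.
> 3. Update that action's posterior with $(x_t,r_t)$.

## 5 THOMPSON SAMPLING WITH TREE PRIORS

### 5.1 WHEN CONVENTIONAL PRIORS STOP EXPLORING

Suppose that an action has been played about $t$ times at each neighbor of a cell $z$, with the same mean at all of them, and never at $z$. A single leaf explains these data. A tree that gives $z$ a different value must separate $z$ from its neighbors. It must then also separate the neighbors from one another, because a box containing two of them contains $z$.

This takes $\nu-1$ extra leaves, whose independent values must agree to within about $t^{-1/2}$. The probability of exploring $z$ is therefore about $t^{-(\nu-1)/2}$, which is summable exactly when $\nu\ge4$.

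**Theorem 1.** *Let the contexts lie on a grid, and run Algorithm 1 with a conventional prior.*

*(a) Suppose that $\nu\ge k+3$. There are a cell $z$ and a two-action instance, in which action 2 is strictly better in every cell, with the following property. For every $\mu$ with full support, there is a positive probability that action 2 is played at $z$ only finitely often. Hence $\liminf_T E[R(T)]/T>0$. This probability tends to one as $\mu(z)\to0$ with the relative probabilities of the other cells held fixed.*

*(b) Suppose that the prior is Bayesian CART and $\nu\le3$. Then $R(T)/T\to0$ almost surely, for every $K$, every $\mu$ and every instance.*

*In particular, Bayesian CART has sublinear regret on all instances if and only if $\nu\le3$.*

In the bad instance, action 2 has a constant baseline and one better segment of users. This function lies in the support of the prior. The prior gives probability zero to exact agreement between distinct leaves, so the theorem is compatible with Bayesian regret bounds. Full proofs are in the Supplementary Materials.

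### 5.2 A PRIOR THAT KEEPS EXPLORING

The calculation above suggests that a tree should be able to change its value in one region without paying again for the surrounding regions. Small regions and small changes should also be inexpensive.

Let $W$ have density
$$\omega(w)=\frac1{w\log^2(e/w)},\qquad 0<w<1.$$
We use only two of its properties:
$$\omega\ge\tfrac12,\qquad \Pr(w\le W<2w)\ge\frac{\log 2}{\log^2(e/w)}\quad\text{for } w\le\tfrac12. \tag{2}$$

Fix $H\ge1$. The *inheritance prior* is the law of the following random tree, which is almost surely finite. All choices, including each use of $W$, are independent.

> **Algorithm 2: InheritancePrior($H$).** The root is $[0,1)^M$, with a value uniform on $[-H,H]$. At each node:
> 1. With probability $3/4$, make the node a leaf and stop.
> 2. Otherwise choose an axis, and one end of the node's side along it, uniformly. Cut at a fraction $W$ of the side from that end.
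> 3. Each child copies the parent's value with probability $1/2$. Otherwise it adds $\pm4HW$, with a fair sign, and clips the result to $[-H,H]$.

### 5.3 REGRET OF THE INHERITANCE PRIOR

**Theorem 2.** *Suppose that $\mu$ has density at most $\kappa$ on $[0,1)^M$, and that every $\theta_a$ is a tree with at most $s$ leaves and values in $[-H,H]$. For all $K,T\ge2$, Algorithm 1 with the inheritance prior satisfies*
$$E[R(T)]\le C\,Ks\sqrt{\kappa T}\,\big(\log(2Ks\kappa T)\big)^{(3M+7)/2},$$
*where $C$ depends only on $M$ and $H$.*

The thresholds, leaf sizes and reward gaps are unrestricted. The order $\sqrt T$ cannot be improved, even without contexts (Auer et al., 2002).

The main step is Lemma 6. It shows that the reciprocal of the posterior probability of optimism, truncated at $T$, has average $\tilde O(\kappa s)$ over contexts. The proof takes a pessimistic tree and raises its value on a small box around the context. The resulting change in likelihood is bounded below, and inheritance makes the prior cost proportional to the relative volume of the box, up to logarithms.

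The two theorems can apply to the same problem. Take uniform contexts on the unit square, with thresholds at $1/3$ and $2/3$ on both axes. On the instance of Theorem 1(a), Bayesian CART with these thresholds has linear expected regret. The inheritance prior with $H=2$ has regret $\tilde O(\sqrt T)$.

Theorem 2 also holds for arbitrary rewards in $[0,1]$ whose means are trees, if the algorithm uses the Gaussian likelihood and $H=1$. The proof uses only (1), sub-Gaussian noise, and the fact that $\Lambda_{t,a}(f)$ is a supermartingale.

## 6 CONCLUSION

Representing uncertainty about both the structure and the leaves of a tree does not ensure exploration. On a grid, Bayesian CART learns every instance only up to three neighbors per cell. With inherited values and changes on all scales, the same sampling rule has square-root regret under a bounded context density in fixed dimension.

We have not shown that the new posterior can be sampled efficiently, or that the dependence on $s$ and $M$ is optimal. Theorem 1 does not treat the case in which both contexts and thresholds are continuous. Designing a bootstrap that imitates the inheritance posterior is a natural next step.

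---

# Supplementary Materials

## A PROOF OF THEOREM 1

We first state the lemmas. All lemmas are proved in Section C.

Generate an i.i.d. reward sequence for each pair $(a,x)$, and reveal its $n$-th entry at the $n$-th play of $a$ at $x$. Fix a realization in which every sequence obeys the law of the iterated logarithm. Probabilities below are conditional on this realization. Constants $c,C$ may depend on it, on the prior and the instance, and on the fixed parameters $\eta,\epsilon$ below. They do not depend on $t$ or on the actions taken.

Let $n_{a,x}$ count the plays of $a$ at $x$ before round $t$, so that $n_{a,x}+1\le t$. The likelihood factors as $\Lambda_{t,a}(f)=\prod_x\Lambda_x(f(x))$, where
$$\Lambda_x(v)=\exp\{(v-\theta)S-nB(v,\theta)\}.$$
Here $\theta=\theta_a(x)$, $n=n_{a,x}$, and $S$ is the sum of the corresponding noise terms. For a fixed $\eta\in(0,1]$, call $f$ *accurate at $x$* if $|f(x)-\theta_a(x)|<\eta$.

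**Lemma 1.**

*(i) For every $\epsilon>0$, $\Lambda_x(v)\le C(n+1)^\epsilon\exp(-cn\min\{(v-\theta)^2,1\})$.*

*(ii) The integral of $\Lambda_x$ over $|v-\theta|<\eta/\sqrt{n+1}$ is at least $\eta/\sqrt{n+1}$. The same holds for data pooled from cells with a common $\theta$.*

*(iii) There is a constant $C_\eta$ such that $P_{t,a}(f\text{ is inaccurate at }x)\le Ct^{-2}$ whenever $n_{a,x}\ge C_\eta\log t$.*

### A.1 PART (a)

Let $z$ have $\nu$ neighbors. Set $\theta_2(z)=2$ and $\theta_2=0$ elsewhere.

For each forest and each nonempty set $O$ of cells, the functions expressible by the forest restrict to a subspace of $\mathbb R^O$. There are finitely many such subspaces. Choose $\theta_1$ within $1/4$ of $1$ at $z$ and within $1/4$ of $-1$ elsewhere, so that its restrictions avoid all the proper ones. Choose $\eta\le1/4$ smaller than its sup-norm distance from each of them.

With these choices, accurate draws select action 2 at every $y\ne z$. A draw for action 1 that is accurate at $z$ exceeds $1/2$ there.

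**Lemma 2.** $P_{t,1}(f\text{ is inaccurate at }z)\le Ce^{-cn_{1,z}}\,P_{t,1}(f\text{ is accurate at }z)$.

**Lemma 3.**

*(i) If $n_{2,z}\le N$ and $n_{2,y}\ge\beta t$ for every neighbor $y$ of $z$, then $P_{t,2}(f(z)\ge1/2)\le C_{N,\beta}\,t^{-5/4}$.*

*(ii) If $n_{2,z}=0$, then $P_{t,2}(f\text{ is accurate at every }y\ne z)\ge ct^{-3/4}$.*

Let $\mu_0$ be the law $\mu$ conditioned on $x\ne z$.

*Step 1: the process without $z$.* Suppose that the contexts have law $\mu_0$. We claim that almost surely, for all large $t$,
$$n_{1,y}\le C_\eta\log t+1\quad\text{for every }y\ne z. \tag{3}$$

Condition on a context sequence whose frequencies converge to $\mu_0$, and fix $y$. For large $t$, there are at least $ct$ visits to $y$ in $[t/2,t)$. As long as $n_{2,y}<t^{1/5}$, each of these visits has $n_{1,y}\ge ct$. By Lemmas 1(iii) and 3(ii), both draws are then accurate with conditional probability at least $ct^{-3/4}$.

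A Chernoff bound shows that $n_{2,y}<t^{1/5}$ at time $t$ with probability at most $e^{-ct^{1/4}}$. By Borel–Cantelli, eventually $n_{2,y}\ge t^{1/5}$. By Lemma 1(iii) and Borel–Cantelli again, action 1 is eventually played at $y$ only when $n_{1,y}<C_\eta\log t$. This proves (3).

*Step 2: action 1 is rarely underestimated at $z$.* Let $F$ count the rounds in which $x_t=z$, $f_{t,2}(z)<1/2$, and $f_{t,1}$ is inaccurate at $z$. If $f_{t,1}$ were accurate instead, action 1 would be played. By Lemma 2 and the independence of the draws,
$$E[F]\le C\,E\sum_te^{-cn_{1,z}}\mathbf 1\{x_t=z,\ a_t=1\}\le C\sum_{n\ge0}e^{-cn}=:C_1.$$
This holds for any context sequence. Given $\delta>0$, set $N=C_1/\delta$, so that $\Pr(F>N)\le\delta$.

*Step 3: exploration stops.* Fix $\epsilon_0<1$ and suppose that $\mu(z)\le\epsilon_0$. Put $\beta=(1-\epsilon_0)\min_{y\ne z}\mu_0(y)/4$. Condition on $z$ not occurring before round $t_1$. As $t_1\to\infty$, the following two events have probability tending to one, uniformly in $\mu(z)\le\epsilon_0$:

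- Inequality (3) holds at time $t_1$, by Step 1.
- Before each round $t\ge t_1$, every $y\ne z$ has been visited at least $2\beta t$ times, by Hoeffding's inequality.

Consider the rounds $t\ge t_1$ for as long as the visit bounds, (3), and $n_{2,z}\le N$ all hold. For large $t_1$, these rounds have $n_{2,y}\ge\beta t\ge C_\eta\log t$ for all $y\ne z$.

Call such a round *unusual* if $f_{t,2}(z)\ge1/2$, or if some draw $f_{t,a}$ is inaccurate at a cell with $n_{a,y}\ge C_\eta\log t$. By Lemmas 1(iii) and 3(i), the probability that any round is unusual is at most $C_{N,\beta}\sum_{t\ge t_1}t^{-5/4}$. This tends to zero as $t_1\to\infty$.

A round that is not unusual preserves (3), because action 1 can be played at $y\ne z$ only if $n_{1,y}<C_\eta\log t$. Such a round plays action 2 at $z$ only if it is counted by $F$. Hence $n_{2,z}\le N$ forever, with conditional probability at least $1-\delta-o(1)$.

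Since $\delta$ is arbitrary, the conditional probability that action 2 is played at $z$ finitely often tends to one as $t_1\to\infty$, uniformly in $\mu(z)\le\epsilon_0$. By bounded convergence, this remains true after averaging over the reward sequences.

The conditioning event has probability $(1-\mu(z))^{t_1-1}$. This is positive, and for fixed $t_1$ it tends to one as $\mu(z)\to0$. When action 2 is played at $z$ finitely often,
$$\liminf_T R(T)/T\ge\mu(z)\big(p(2,z)-p(1,z)\big)>0.$$
Fatou's lemma completes the proof. ∎

### A.2 PART (b)

**Lemma 4.** *For Bayesian CART, every action $a$ and every cell $x$,*
$$P_{t,a}(f\text{ is inaccurate at }x)\le Ct^{(\nu-1)/2}e^{-cn_{a,x}}\,P_{t,a}(f\text{ is accurate at }x).$$

Fix a cell $x$ at which some action is suboptimal. Let $a^*$ be optimal there, with value $\theta^*=\theta_{a^*}(x)$. Take $2\eta$ smaller than every positive gap $\theta^*-\theta_b(x)$.

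By Lemma 1(iii) and Borel–Cantelli, almost surely only $O(\log T)$ rounds up to $T$ play an action whose draw is inaccurate at the current context.

In every other mistake at $x$, all the draws are below $\theta^*-\eta$. In particular, the draw for $a^*$ is inaccurate. If it were accurate and the other draws were unchanged, $a^*$ would be played. Let $Y_t$ indicate a mistake of this second kind. Lemma 4, independence and $\nu\le3$ give
$$E\sum_t\frac{Y_t}{t}\le C\,E\sum_te^{-cn_{a^*,x}}\mathbf 1\{x_t=x,\ a_t=a^*\}<\infty.$$
By Kronecker's lemma, $\sum_{t\le T}Y_t=o(T)$ almost surely. Summing over cells proves the claim. ∎

## B PROOF OF THEOREM 2

Constants now depend only on $M$ and $H$. Put $\lambda=\log(2Ks\kappa T)$.

Let $q_t(a|x)$ be the probability, given the history, that the round-$t$ draws select $a$ at $x$. Set $w_{t,a}(x)=\sum_{i<t}q_i(a|x)$. For given $t$ and $a$, let $N(Q)$ and $S(Q)$ be the number of observations of $a$ in a box $Q$ before round $t$ and the sum of their noise terms.

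**Lemma 5.** *There is $D=Cs\lambda^2$ such that, with probability at least $1-C/T$, the following hold for all $t\le T$ and all $a$.*

*(i) Every box $Q$ satisfies $|S(Q)|\le C\sqrt{\lambda N(Q)}$.*

*(ii) With $P_{t,a}$-probability at least $1-1/T$,*
$$\sum_{i<t:\,a_i=a}(f-\theta_a)^2(x_i)\le D\qquad\text{and}\qquad\int w_{t,a}(f-\theta_a)^2\,d\mu\le D.$$

**Lemma 6.** *Let $\pi_{t,a}(x)=P_{t,a}\big(f(x)\ge\theta_a(x)-1/T\big)$. On the event of Lemma 5, for all $t\le T$ and all $a$,*
$$\int\min\{1/\pi_{t,a},\,T\}\,d\mu\le\Phi:=C\kappa s\lambda^{3M+5}.$$

We bound the sum of the conditional expected regrets on the event of Lemma 5. Its complement contributes only a constant. Below, $E$ averages over fresh posterior draws with the history fixed. Since $|f-\theta_a|\le2H$, Lemma 5 gives, for a sufficiently large constant in $D$,
$$E\int(1+w_{t,a})(f_{t,a}-\theta_a)^2\,d\mu\le2D. \tag{4}$$

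*Step 1: error of the selected action.* Let $\Gamma_t(x)=E|f_{t,b}(x)-\theta_b(x)|$, where $b$ is the action selected at $x$. By Cauchy–Schwarz and (4),
$$\int\Gamma_t\,d\mu\le\Big(2KD\sum_a\int\frac{q_t(a|x)}{1+w_{t,a}(x)}\,d\mu\Big)^{1/2}.$$
For every $x$ and $a$, we have $\sum_{t\le T}q_t(a|x)/(1+w_{t,a}(x))\le2\log(1+T)$. Hence
$$\sum_{t\le T}\int\Gamma_t\,d\mu\le CK\sqrt{DT\lambda}. \tag{5}$$

*Step 2: optimistic rounds select good actions.* Fix $x$ and an optimal action $a^*$. Write $\theta^*=\theta_{a^*}(x)$ and $\Delta_b=\theta^*-\theta_b(x)$.

For a round $i$, let $U$ be the event $f_{i,a^*}(x)\ge\theta^*-1/T$, and suppose that its probability $\pi_{i,a^*}(x)$ is positive. Let $\sigma_i$ be the law of the selected action given $U$. Then $\sigma_i(b)\le q_i(b|x)/\pi_{i,a^*}(x)$. We claim that
$$\sum_b\sigma_i(b)\Delta_b\le\Gamma_i(x)+1/T. \tag{6}$$

For the selected action $b$, put $Y=\Delta_b\mathbf 1\{f_{i,b}(x)\ge\theta^*-1/T\}$. We have $Y=\Delta_b$ on $U$, and always $Y\le|f_{i,b}(x)-\theta_b(x)|+1/T$.

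With the other draws fixed, $Y$ is a nonincreasing function of $f_{i,a^*}(x)$: it is constant until $a^*$ takes the lead, and zero afterwards. The draws are independent, so $E[Y\mid U]\le E[Y]$. This proves (6).

*Step 3: pessimism of the largest draw.* Let $V_t(x)=\max_bf_{t,b}(x)$ and $\Psi_i(x)=\sum_a\min\{1/\pi_{i,a}(x),T\}$. Lemma 6 gives $\int\Psi_i\,d\mu\le K\Phi$.

For every $b$, we have $\theta^*-V_t(x)\le\Delta_b+|f_{t,b}(x)-\theta_b(x)|$. Average this inequality using $\sigma_i$, for any $i<t$. By (6) and Jensen's inequality,
$$\theta^*-V_t\le\Gamma_i+\frac1T+\frac{2H\Psi_i}{T}+\Big(\Psi_i\sum_bq_i(b|x)(f_{t,b}-\theta_b)^2\Big)^{1/2}.$$
The third term covers the case $\pi_{i,a^*}(x)<1/T$, in which $\Psi_i\ge T$.

Now average over $i<t$, over $x$, and over the round-$t$ draws. Cauchy–Schwarz and (4) give, for $t\ge2$,
$$E\int(\theta^*-V_t)\,d\mu\le\frac1{t-1}\sum_{i<t}\int\Gamma_i\,d\mu+\frac{CK\Phi}{T}+K\sqrt{\frac{2\Phi D}{t-1}}. \tag{7}$$

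Since $A''\le1$, the conditional regret in round $t$ is at most the left side of (7) plus $\int\Gamma_t\,d\mu$. Summing and using (5), the total is at most
$$C\big(K\sqrt{DT\lambda^3}+K\Phi+K\sqrt{\Phi DT}\big).$$
It is also at most $2HT$. Because $\min\{K\Phi,T\}\le\sqrt{K\Phi T}$ and $\lambda^3\le C\Phi$, the total is at most $CK\sqrt{\Phi DT}$. Substituting for $\Phi$ and $D$ proves the theorem. ∎

## C PROOFS OF AUXILIARY LEMMAS

**Proof of Lemma 1.** (i) Put $u=v-\theta$, and let $c_0$ be the constant in (1). For all large $n$, we have $|S|\le c_0n/2$ and $S^2\le2c_0\epsilon n\log n$. If $|u|\le1$, then
$$\log\Lambda_x(v)\le\frac{S^2}{2c_0n}-\frac{c_0nu^2}{2}\le\epsilon\log n-\frac{c_0nu^2}{2}.$$
If $|u|>1$, then $\log\Lambda_x(v)\le-c_0n/2$. For each of the finitely many remaining $n$, the function $\Lambda_x$ is bounded.

(ii) For $0\le u\le(n+1)^{-1/2}$,
$$\Lambda_x(\theta+u)+\Lambda_x(\theta-u)\ge(e^{uS}+e^{-uS})e^{-nu^2/2}\ge1.$$
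Integrate over $u$.

(iii) In the finest forest, the values $f(x)$ are independent with the continuous positive density $\psi^{*m}$. Thus (ii) gives $Z_{t,a}\ge ct^{-|\mathcal X|/2}$. If $f$ is inaccurate at $x$, then (i) gives $\Lambda_{t,a}(f)\le Ct^{|\mathcal X|/2}e^{-cn_{a,x}}$. Divide the two bounds. ∎

**Proof of Lemma 2.** Let $I_x$ be the integral of $\Lambda_x$ over $|v-\theta_1(x)|<\eta$. The finest forest gives mass at least $c\prod_xI_x$ to draws that are accurate everywhere.

Fix a forest and a set $O\not\ni z$, and consider the draws that are accurate exactly on $O$. By the choice of $\eta$, there are none unless the linear map from leaf values to $(f(x))_{x\in O}$ is onto. If it is onto, this vector has a bounded density. To see this, condition on all leaf values except $|O|$ of them whose coefficient matrix is invertible.

For $x\notin O$, Lemma 1(i) and (ii) give $\Lambda_x(f(x))\le Ce^{-cn_{1,x}}I_x$. These draws therefore have mass at most $Ce^{-cn_{1,z}}\prod_xI_x$. Sum over the finitely many forests and sets $O$. ∎

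**Proof of Lemma 3.** Let $n$ be the total number of plays of action 2. In the forest of $m$ identical $k$-leaf trees, $f$ takes independent values with density $\psi^{*m}$ on the $k$ leaves. If $n_{2,z}\le N$, the factor $\Lambda_z$ is bounded below on $[-1,1]$. Applying Lemma 1(ii) to the data away from $z$ in each leaf gives
$$\text{mass of }\{f:|f|<\eta\text{ everywhere}\}\ge c_N(n+1)^{-k/2}. \tag{8}$$
In what follows, use Lemma 1(i) with $\epsilon=1/(4|\mathcal X|)$.

(i) Fix a forest. If some neighbor $y$ shares a leaf with $z$ in every tree, then $f(z)\ge1/2$ implies $f(y)\ge1/2$. The mass of this event is at most $Ct^{1/4}e^{-c\beta t}$.

Otherwise, each neighbor $y$ lies in a leaf $\ell_y$, of some tree, that does not contain $z$. A box containing two distinct neighbors of $z$ contains $z$, so $\ell_y$ contains no other neighbor. Condition on the values of all leaves except these $\nu$. The values $f(y)$ at the neighbors are then independent, with densities bounded by $\sup\psi$.

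Integrating the bound of Lemma 1(i), the whole forest has mass at most $C_\beta t^{1/4-\nu/2}$. Divide by (8) and use $\nu-k\ge3$.

(ii) Some cell $y$ has $n_{2,y}\ge n/|\mathcal X|$, and $f(y)$ has a bounded prior density. Thus Lemma 1(i) gives $Z_{t,2}\le C(n+1)^{1/4-1/2}$. By (8), the required probability is at least $c(n+1)^{1/4-k/2}\ge ct^{-3/4}$. ∎

**Proof of Lemma 4.** For a box $Q$, put $\Lambda_Q=\prod_{y\in Q}\Lambda_y$ and $Z_Q=\int\Lambda_Q\psi$. We first show that
$$\sup_v\Lambda_Q(v)\le C\sqrt t\,Z_Q. \tag{9}$$
Once $Q$ contains more than a constant number of observations, the law of large numbers places its mean reward in a fixed compact subset of the range of $A'$. The maximizer $\hat v$ of $\Lambda_Q$ then lies in a fixed compact set, and $\Lambda_Q(\hat v+u)\ge\Lambda_Q(\hat v)e^{-tu^2/2}$. Integrating over $|u|\le t^{-1/2}$ gives (9). Only finitely many other datasets can occur, and each satisfies (9) with some constant.

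Fix a partition $\tau$. Isolate $x$ within its leaf by $j\le\nu$ further cuts. This gives a partition $\tau'$ in which that leaf is replaced by $\{x\},Q_1,\dots,Q_j$. Let $G$ be the product of $Z_Q$ over all leaves of $\tau'$ other than $\{x\}$.

To bound the mass of inaccurate draws with partition $\tau$, bound $\Lambda_x$ by Lemma 1(i). Bound $\Lambda_{Q_2},\dots,\Lambda_{Q_j}$ by (9), and integrate the remaining factor, if there is one, against $\psi$. The result is at most $Ct^{(\nu-1)/2}e^{-cn_{a,x}}G$.

By Lemma 1(ii), accurate draws with partition $\tau'$ have mass at least $c(n_{a,x}+1)^{-1/2}G$. Absorb the polynomial factor into the exponential, and sum over the finitely many $\tau$. ∎

**Proof of Lemma 5.** All sums over observations refer to action $a$ before round $t$. Every union bound includes the $K$ actions.

*Noise.* Condition on $x_1,\dots,x_T$. For a fixed function $g$, the process $\exp\sum[g(x_i)\varepsilon_i-g(x_i)^2/2]$ is a supermartingale. By Ville's maximal inequality, with probability at least $1-e^{-y}$,
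$$\sum g(x_i)\varepsilon_i\le\tfrac12\sum g(x_i)^2+y\quad\text{for all }t. \tag{10}$$
Boxes cut out at most $(T+1)^{2M}$ subsets of the contexts. Apply (10) to $g=\pm\sqrt{\lambda/j}\,\mathbf 1_Q$ for all $j\le T$, with $y=C\lambda$. Taking $j=N(Q)$ proves (i).

*Upper bound on the likelihood.* Let $n$ be an integer to be chosen below. Choose $c_0>0$ with $B(v,\theta)\ge c_0(v-\theta)^2$ on $[-H,H]^2$.

Trees $\bar f$ with at most $n$ leaves and values in $(H/T)\mathbb Z\cap[-H,H]$ give at most $e^{Cn\lambda}$ vectors of values on the contexts. Apply (10) to each $c_0(\bar f-\theta_a)$. Rounding the values of a tree changes its squared-error sum by at most $C$. By (i), it changes the noise sum by at most $Cn\sqrt\lambda$. Thus, with probability at least $1-C/T$, all trees with at most $n$ leaves satisfy
$$\log\Lambda_{t,a}(f)\le-\frac{c_0}{2}\sum(f-\theta_a)^2(x_i)+Cn\lambda. \tag{11}$$

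*Lower bound on the total mass.* Let $\zeta=1/\lceil2Ks\kappa T^2\rceil$. With probability at least $1-1/T$, no context is within $\zeta$ of a threshold of any $\theta_a$, in that threshold's coordinate.

Round the thresholds of $\theta_a$ to the nearest multiple of $\zeta$, and remove splits that now have an empty side. Consider trees with the resulting shape and axes, thresholds within $\zeta/4$ of the rounded ones, and leaf values within $1/T$ of the true ones. They group the contexts exactly as $\theta_a$ does.

By (2), each cut satisfies its constraint with conditional probability at least $c\zeta$. Each leaf value does so with conditional probability at least $c/T$, whatever its parent's value. These trees therefore have prior probability at least $e^{-Cs\lambda}$. By (1) and (i), their log-likelihood ratios are at least $-Cs\lambda$. Hence
$$Z_{t,a}\ge e^{-Cs\lambda}. \tag{12}$$

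*Tree size.* There are at most $4^{j-1}$ tree shapes with $j$ leaves, and each has probability $(1/4)^{j-1}(3/4)^j$. So trees with more than $n$ leaves have prior probability at most $3(3/4)^n$.

Their mass is a nonnegative supermartingale in $t$. With probability at least $1-1/T$, it never exceeds $3KT(3/4)^n$ for any action. Take $n=\lceil Cs\lambda\rceil$ with $C$ large. By (12), these trees have posterior probability at most $1/(2T)$.

By (11) and (12), the smaller trees whose squared-error sum exceeds a large multiple of $n\lambda$ also have posterior probability at most $1/(2T)$. This proves the first inequality in (ii).

*Population error.* For a tree $f$ with at most $n$ leaves, round its thresholds and values as above to obtain $\bar f$. Let $h=(\bar f-\theta_a)^2$, except that $h=0$ within $\zeta$ of a rounded threshold. There are at most $e^{Cn\lambda}$ such functions $h$.

Outside the excluded strips, $|h-(f-\theta_a)^2|\le C/T$. The strips have $\mu$-measure at most $2n\zeta\kappa\le n/T$.

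We no longer condition on the contexts. The variable $Y_i=\mathbf 1\{a_i=a\}h(x_i)/(4H^2)$ lies in $[0,1]$, so $E[e^{-Y_i}\mid\text{past}]\le\exp(-E[Y_i\mid\text{past}]/2)$. Ville's inequality and a union bound give, with probability at least $1-1/T$,
$$\int w_{t,a}h\,d\mu\le2\sum h(x_i)+Cn\lambda$$
for all $t$ and $h$. The same bound therefore holds for $(f-\theta_a)^2$, with a larger $C$. This proves the second inequality in (ii). ∎

**Proof of Lemma 6.** Fix $t$, $a$, and an integer $J\ge0$ with $2^J\le T$. A *shape* is a vector $j=(j_1,\dots,j_M)$ of nonnegative integers with sum $J$. There are at most $C\lambda^{M-1}$ shapes.

Let $x$ lie in a leaf $\ell$ of $f$, with side lengths $b_1,\dots,b_M$. Let $R$ be the intersection of $\ell$ with the leaf of $\theta_a$ containing $x$. Let $g$ be the constant value of $\theta_a-f$ on $R$. For a shape $j$, define
$$h_i=2^{-j_i}b_i,\qquad Q_j(x)=\prod_{i=1}^M[x_i-2h_i,\;x_i+2h_i).$$
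In this proof, $x_i$ denotes the $i$-th coordinate of $x$.

Call $x$ *repairable* for $f$ if $g\le1/T$, or if some shape satisfies
$$Q_j(x)\subset R\qquad\text{and}\qquad N(Q_j(x))\,g^2\le1/\lambda. \tag{13}$$

*Step 1: most points are repairable.* Suppose that $f$ satisfies the first inequality in Lemma 5(ii). We show that its unrepairable points have volume at most $C2^{-J}\lambda^MD$.

Within a given $R$, first consider points for which no box $Q_j(x)$ fits inside $R$. Let $j_i(x)$ be the least exponent for which the $i$-th side fits, or infinity if there is none. Then $\sum_ij_i(x)>J$, so some shape has $j_i\le j_i(x)$ for all $i$.

If $j_i\ge1$, this condition places $x_i$ within $4\cdot2^{-j_i}b_i$ of an endpoint of the $i$-th side of $R$. For every $j_i\ge0$, it therefore confines $x_i$ to a set of length at most $8\cdot2^{-j_i}b_i$. Each shape accounts for volume at most $8^M2^{-J}|\ell|$. Each $\ell$ contains at most $s$ sets $R$, and $\sum_\ell|\ell|=1$. The total volume is at most $C\lambda^{M-1}2^{-J}s$.

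Next consider points where a given shape fits but the count in (13) is too large. An observation in $R$ belongs to $Q_j(x)$ for a set of $x\in R$ of volume at most $4^M2^{-J}$. By Markov's inequality, these points have volume at most $4^M2^{-J}\lambda g^2N(R)$. Now $\sum_Rg^2N(R)\le D$. Summing over $R$ and over shapes proves the claim.

*Step 2: repairs have substantial posterior probability.* We show that, for every $x$,
$$\pi_{t,a}(x)\ge\gamma\,2^{-J}P_{t,a}(x\text{ is repairable for }f),\qquad\gamma=c\lambda^{-2M-2}\le1. \tag{14}$$
Trees with $g\le1/T$ are already counted by $\pi_{t,a}(x)$. For any other tree for which $x$ is repairable, take the first shape satisfying (13). Extend the tree below $\ell$ by $2M$ cuts, always cutting the node that contains $x$.

For each axis $i$ in turn, make two cuts:

- Cut at a point $u\in(x_i-h_i,x_i)$. By (2), this has probability at least $c2^{-j_i}$.
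- Cut the right child at a point in $[u+h_i,u+2h_i)$. That child's side has length between $2h_i$ and $b_i$. By (2) and $2^{j_i}\le T$, this has probability at least $c\lambda^{-2}$.

Make no further cuts. The new leaf $Q'$ containing $x$ lies in $Q_j(x)$.

Let every new node copy its parent's value, except that $Q'$ receives an increment in $[g,2g)$. Since $1/T<g\le2H$, these choices have probability at least $c\lambda^{-2}$. Altogether, the allowed extensions have probability at least $c2^{-J}\lambda^{-2M-2}$ under the law of a subtree grown from $\ell$.

Each extended tree $f'$ agrees with $f$ outside $Q'$. On $Q'$, its value after clipping lies in $[\theta_a(x),\theta_a(x)+g]$, so $f'$ is optimistic at $x$. By (1), Lemma 5(i) and (13),
$$\log\frac{\Lambda_{t,a}(f')}{\Lambda_{t,a}(f)}\ge-2g|S(Q')|-\tfrac12N(Q')g^2\ge-C.$$

No extended tree is counted twice. Regarding trees as labeled by their cuts and node values, we recover $f$ from $f'$ by pruning at the ancestor $2M$ levels above the leaf containing $x$. By the branching property, the prior weight of $f'$ is the weight of $f$ times that of the new subtree, divided by the stopping probability $3/4$.

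Integrating over $f$ and its extensions, and dividing by $Z_{t,a}$, gives the bound in (14) for repairable trees with $g>1/T$. Averaging it with the trivial bound for $g\le1/T$ proves (14).

*Step 3: integration over scales.* By Step 1, Lemma 5(ii) and the density bound,
$$\int P_{t,a}(x\text{ is not repairable})\,d\mu\le C\kappa2^{-J}\lambda^MD+1/T.$$
Markov's inequality, (14) and $1/T\le2^{-J}$ give
$$\mu\{1/\pi_{t,a}>2^{J+1}/\gamma\}\le C\kappa\lambda^MD\,2^{-J}.$$
Pointwise, we have
$$\min\{1/\pi_{t,a},T\}\le\frac2\gamma+\sum_{J=0}^{\lfloor\log_2T\rfloor}\frac{2^{J+2}}\gamma\,\mathbf 1\{1/\pi_{t,a}>2^{J+1}/\gamma\}.$$
The integral is therefore at most $C\kappa\lambda^{M+1}D/\gamma\le C\kappa s\lambda^{3M+5}$. ∎
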